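# Flux Regularization for Robust Reinforcement Learning against Connected Obstacles

Claude

*Autonomous unpublished manuscript*

## Abstract

State entropy regularization has been proposed as a defense against spatially correlated changes in the dynamics, such as a wall that appears at deployment. Whether any regularizer solves this robust problem has remained open. We give one for goal-reaching tasks in planar deterministic MDPs and arbitrary families of connected obstacles. The regularizer is the largest flux of the occupancy through an obstacle. It is convex and independent of the reward, and its optimizer is executed along streamlines. If the best history-dependent policy loses a fraction $L<1/2$ of the nominal value in the worst case, the resulting policy loses at most $L/(1-2L)$. This bound is sharp. For undiscounted tasks between two boundary points, the policy is exactly optimal. With random starts, several goals and priors over obstacles, we obtain a factor 3 in polynomial time. This also gives a 3-approximation for the classical problem of crossing the fewest connected obstacles in the plane. For disconnected obstacles, or connected obstacles in three dimensions, it is NP-hard to distinguish a loss near zero from a loss near one.

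## 1 Introduction

A policy trained in one environment may have to act in another. Robust reinforcement learning (RL) addresses this by optimizing the worst case over a set of transition kernels. The standard theory requires this set to be rectangular, so that the adversary chooses separately at each state [2, 3, 4]. In that setting, robustness can often be replaced by regularization [5]. Rectangularity, however, cannot describe a single wall in an unknown position: it lets the adversary build every possible wall at once.

Ashlag et al. [1] proposed state entropy regularization for such perturbations, and showed experimentally that it helps agents get past walls. Their theory gives an exact duality for reward uncertainty and a lower bound for kernel uncertainty. It also rules out a reward-independent regularizer that expresses kernel robustness for all rewards and policies. This leaves their motivating question open: can a regularizer on the occupancy deliver optimal robustness to spatially correlated obstacles, and if so, which one?

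The difficulty is that an occupancy counts visits, while an obstacle matters only the first time it is met. Two policies with the same occupancy can survive the same wall with probabilities $1/2$ and $2^{-N}$. In the plane, this difficulty can be overcome. View the occupancy as a fluid and let the agent follow a random streamline. The streamlines meeting a connected obstacle form a single band, and the probability of that band is a convex function of the occupancy. Our main theorem shows that little is lost by restricting attention to such policies.

Our contributions are as follows.

- Section 3 establishes the guarantees of *flux regularization*.
  - For undiscounted tasks between boundary points, it solves the robust problem exactly. Each acyclic occupancy has one policy that is optimal against all connected obstacles simultaneously (Section 3.2).
  - For arbitrary start, goal and discounting, one linear program gives loss at most $L/(1-2L)$. Every policy is matched within a factor 3, on all connected obstacles at once, by a streamline policy (Section 3.3).
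  - The factor 3 is achievable in polynomial time with random starts, arbitrary terminal rewards and priors over obstacles (Section 3.4).
- Section 4 identifies the limits.
  - State entropy cannot replace the regularizer, and Markov policies cannot replace streamlines (Section 4.1).
  - The bound $L/(1-2L)$ is sharp for streamline policies (Section 4.2).
  - Without connectedness in the plane, no comparable efficient guarantee exists unless P = NP (Section 4.3).

Section 5 discusses earlier work, and Appendix A contains the proofs.

## 2 Preliminaries

**Planar MDPs.** Let $G=(\mathcal S,E)$ be a finite directed multigraph without loops, drawn in the plane without crossings. States are vertices and actions are outgoing edges. The agent starts at $s$, and the episode ends at a goal $g\ne s$. Each edge has a discount $\gamma_e\in(0,1]$, which can also encode an independent risk of failure. The return is the product of the discounts along the trajectory if it reaches $g$, and zero otherwise. Policies may be randomized and history-dependent. A *path* always means a simple directed path from $s$ to $g$.

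We assume that $g$ is reachable from every state, and write $V$ for the optimal value function. The relative suboptimality of the action $e=(v,v')$ is
$$c_e:=1-\gamma_eV(v')/V(v)\in[0,1].$$
By telescoping, a path $P$ has return $V(s)R(P)$, where $R(P):=\prod_{e\in P}(1-c_e)$.

A *unit flow* is a vector $f\in\mathbb R^E$ with net outflow $1$ at $s$, $-1$ at $g$, and $0$ elsewhere. Let $\mathcal K$ be the set of nonnegative unit flows. The *occupancy* $\rho^\pi$ records the expected number of uses of each edge. It lies in $\mathcal K$ when $\pi$ reaches $g$ in finite expected time. A flow is *acyclic* if its support contains no directed cycle.

**Robust RL.** An *obstacle* is a set $B\subseteq E$ of actions whose outcomes the adversary may change arbitrarily, including to an absorbing failure state. Trajectories that avoid $B$ are unaffected, and the adversary can give all others return zero. The worst-case relative loss is therefore
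$$L_\pi(B)=1-\frac{\mathbb E_\pi\big[\text{return}\cdot\mathbf 1\{\text{the trajectory avoids }B\}\big]}{V(s)}.$$
Given a nonempty family $\mathcal B$ of obstacles, the robust problem is
$$L^*:=\min_\pi\max_{B\in\mathcal B}L_\pi(B).$$
The corresponding set of kernels is in general neither rectangular nor convex.

**Connected obstacles.** The dual graph has one node for each of the $N_F$ faces of $G$. Each edge $e$ gives a dual edge joining its left face $\ell(e)$ to its right face $r(e)$. An obstacle is *connected* if its dual edges form a connected graph. The empty obstacle counts as connected.

To block a set of states, put all their incident edges in $B$. This obstacle is connected whenever the states are linked by edges or shared faces. Thus walls and regions of any size and shape are allowed, and different obstacles may overlap arbitrarily. Deleting states that cannot reach $g$ only merges faces, so our reachability assumption preserves connectedness.

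**Flux.** A dual walk crosses an edge *forward*, from $\ell(e)$ to $r(e)$, or *backward*. The flux $f(W)$ through a dual walk $W$ adds $f_e$ for each forward crossing and subtracts $f_e$ for each backward crossing. We use two standard facts about connected plane graphs.

1. The circulations are exactly the vectors $(\partial h)_e=h(r(e))-h(\ell(e))$, where $h$ is a function on faces.
2. The flux through a closed dual walk is the same integer for every unit flow. We call it the *winding number*. By the Jordan curve theorem, it lies in $\{-1,0,1\}$ if the walk repeats no face.

## 3 Robustness and Flux Regularization

For a connected obstacle $B$ and a family $\mathcal B$ of such obstacles, define
$$\Phi_f(B):=\sup\{f(W): W\text{ is a dual walk crossing only edges of }B\},\qquad \Omega_{\mathcal B}(f):=\max_{B\in\mathcal B}\Phi_f(B),$$
with $\Phi_f(\emptyset)=0$. We call $\Omega_{\mathcal B}$ the *flux regularizer*. It depends on neither rewards nor discounts.

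If $B$ contains a closed dual walk of nonzero winding number, it blocks every path and $\Phi_f(B)=\infty$. Otherwise, the flux through a walk in $B$ depends only on its endpoints. Then $\Phi_f(B)$ is a maximum of at most $N_F^2$ linear functions of $f$.

### 3.1 Streamline Policies

Fix a unit flow $f^0\in\{-1,0,1\}^E$, such as the indicator of a path. Given $f\in\mathcal K$, write $f=f^0+\partial h$. For $u\in[0,1)$, set
$$f^{(u)}:=f^0+\partial\lfloor h+u\rfloor .$$
This is a nonnegative integer unit flow, so its support contains a path. The *streamline policy* $\sigma(f)$ draws $u$ uniformly, once per episode, and follows such a path. It is a mixture of at most $N_F+1$ paths.

**Lemma 3.1.** *The occupancy of $\sigma(f)$ is at most $f$ on every edge. The policy meets each connected obstacle $B$ with probability at most $\min\{1,\Phi_f(B)\}$. Both bounds are equalities if $f$ is acyclic. Moreover,*
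$$L_{\sigma(f)}(B)\le\langle c,f\rangle+\Phi_f(B).$$

The proof is in Appendix A.1. The lemma motivates the regularized objective
$$\min_{f\in\mathcal K}\ \langle c,f\rangle+\Omega_{\mathcal B}(f).\tag{1}$$
This is a linear program of size polynomial in $|E|$ and $|\mathcal B|$.

### 3.2 Exact Duality between Boundary Points

Suppose $s$ and $g$ lie on a common face, as do opposite corners of a gridworld. Draw an auxiliary edge $e_0$ from $s$ to $g$ through that face. It is not an action, carries no flow in $\mathcal K$, and belongs to no obstacle. In this subsection, faces and connectedness refer to $G+e_0$. Blocking a connected subgraph of $G-\{s,g\}$ still gives a connected obstacle.

**Theorem 3.2.** *Suppose $s$ and $g$ share a face and all paths have the same return, as happens without discounting. Let $\pi$ reach $g$ with positive probability. Let $\bar\rho$ be the occupancy of its loop-erased trajectory, conditioned on reaching $g$. Then*
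$$L_{\sigma(\bar\rho)}(B)\le\Phi_{\bar\rho}(B)\le L_\pi(B)\qquad\text{for every connected }B.$$
*Consequently:*

1. *$L^*=\min_{f\in\mathcal K}\Omega_{\mathcal B}(f)$ for every family $\mathcal B$ of connected obstacles.*
2. *If $\rho\in\mathcal K$ is acyclic, then $\sigma(\rho)$ minimizes $L_\pi(B)$ among policies with occupancy $\rho$, for all connected $B$ simultaneously.*
3. *For every running cost $q\in\mathbb R_+^E$ and $\alpha>0$,*
$$\min_\pi\Big\{\langle q,\rho^\pi\rangle+\alpha\max_{B\in\mathcal B}L_\pi(B)\Big\}=\min_{f\in\mathcal K}\big\{\langle q,f\rangle+\alpha\,\Omega_{\mathcal B}(f)\big\},$$
*where $\pi$ ranges over policies reaching $g$ in finite expected time.*

The proof, in Appendix A.2, uses the fact that each path divides the faces into a left side and a right side.

For example, consider the grid $\{0,\dots,N\}^2$ with moves up and right, from $(0,0)$ to $(N,N)$. State entropy is maximized by the occupancy that is uniform on each antidiagonal. On the square with lower-left corner $(i,j)$, where $i+j<N$, the function $h$ is $(i+1)/(i+j+2)$ up to a constant, taking $f^0=\mathbf 1_{e_0}$. The smallest loss attainable with this occupancy is the range of $h$ over the faces touching the obstacle. In this half of the grid, that is essentially the angle the obstacle subtends from the start.

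The improvement in Theorem 3.2 needs few rollouts, even though there may be exponentially many connected obstacles.

**Corollary 3.3.** *In the setting of Theorem 3.2, let $\hat f$ be the empirical occupancy of $n$ independent successful rollouts of $\pi$, with loops erased. With probability at least $1-\delta$, every connected $B$ satisfies*
$$L_{\sigma(\hat f)}(B)\le L_\pi(B)+\sqrt{2\log(2N_F/\delta)/n}.$$

### 3.3 General Planar MDPs

When $s$ and $g$ do not share a face, paths can spiral around the goal. A rare path may then cross one obstacle many times in the same direction. Flux can greatly exceed collision probability, so we cannot keep the occupancy of the given policy. Our main theorem constructs a different one.

**Theorem 3.4.** *In every planar MDP, for every policy $\pi$ and $\theta\in[0,1/2)$, there is $f\in\mathcal K$ such that*
$$L_{\sigma(f)}(B)\le\langle c,f\rangle+\Phi_f(B)\le\frac{L_\pi(B)}{1-2\theta}$$
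*for every connected $B$ with $L_\pi(B)\le\theta$. In particular, some streamline policy satisfies*
$$L_{\sigma(f)}(B)\le3L_\pi(B)\qquad\text{for every connected }B.$$

The proof is in Appendices A.3–A.5. It considers closed chains of obstacles that separate the start from the goal. Every path meets such a chain, so its collision probabilities sum to at least one. Planarity lets us split a chain winding $w$ times into $w$ chains winding once, while duplicating at most $2(w-1)$ obstacles. The resulting inequality is exactly the feasibility condition for the desired flow.

Taking $\pi$ optimal and $\theta=L^*$ gives the guarantee for regularization.

**Corollary 3.5.** *Let $\mathcal B$ be a family of connected obstacles with $L^*<1/2$, and let $f^*$ solve (1). Then*
$$L^*\le\max_{B\in\mathcal B}L_{\sigma(f^*)}(B)\le\langle c,f^*\rangle+\Omega_{\mathcal B}(f^*)\le\frac{L^*}{1-2L^*}.$$

The excess loss is of second order in $L^*$. It does not depend on the number of states, the horizon, or the number and shape of the obstacles. If some policy always retains 95% of the nominal value, then $\sigma(f^*)$ retains more than 94.4%.

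Without discounting, the same policy also handles several simultaneous obstacles.

**Corollary 3.6.** *Suppose all $\gamma_e=1$ and the obstacles in $\mathcal B$ are connected. Suppose the fewest of them that together block all paths is a finite number $m\ge3$. For every $k\le m$, the policy $\sigma(f^*)$ loses at most $k/(m-2)$ against any $k$ obstacles from $\mathcal B$. Every policy loses at least $k/m$ against some choice of $k$ obstacles.*

### 3.4 Random Starts, Several Goals and Priors

Now draw the initial state from $\mu_0$. The agent may stop at any state $v$ and collect a reward $b(v)\ge0$, discounted as before. No reachability assumption is needed. Let $J^*$ be the nominal optimal return and $J(\pi,B)$ the worst-case return under $B$.

The adversary chooses a distribution over $\mathcal B$ from a given finite list $\mathcal N$. Point masses give the worst-case problem, and a single distribution gives the Bayesian problem.

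**Theorem 3.7.** *For rational data and an explicit list of connected obstacles, a polynomial-time algorithm returns a policy $\hat\pi$ with*
$$\max_{\nu\in\mathcal N}\mathbb E_{B\sim\nu}\big[J^*-J(\hat\pi,B)\big]\le3\min_\pi\max_{\nu\in\mathcal N}\mathbb E_{B\sim\nu}\big[J^*-J(\pi,B)\big].$$

The proof is in Appendix A.6. With one start, one goal, one prior and no discounting, this is the weighted *Min-Color Path* problem with connected colors. The best streamline is then a 3-approximation, in directed as well as undirected planar graphs. The best earlier guarantee we know of is the $O(1)$ factor of [20] for undirected graphs. The problem is APX-hard [21], so the factor in Theorem 3.7 cannot be made arbitrarily close to one unless P = NP.

## 4 Limitations of Occupancy Regularization

### 4.1 State Entropy and Markov Policies Do Not Suffice

Both the choice of regularizer and the way its optimizer is executed matter.

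**Proposition 4.1.** *Each of the following occurs in the setting of Theorem 3.2.*

1. *For any $\varepsilon>0$, we have $L^*\le\varepsilon$, while every state entropy maximizer has worst-case loss at least $1-\varepsilon$.*
2. *For any $N\ge1$, a streamline policy has robust success probability $1/2$, while every Markov policy has robust success probability at most $2^{-N}$. The MDP has $O(N)$ states.*

The second statement applies to any regularizer whose solution is executed as a Markov policy. The constructions are in Appendix A.7.

### 4.2 The Main Bound Is Sharp

**Theorem 4.2.** *For every integer $m\ge3$ and $\varepsilon>0$, there is an undiscounted acyclic planar MDP with connected obstacles such that $L^*=1/m$, and every streamline policy has worst-case loss at least*
$$\frac{L^*}{1-2L^*}-\varepsilon .$$

The case $m=3$ shows that the factor 3 in Theorem 3.4 is optimal. The construction, in Appendix A.8, uses one spiral wall and a row of short walls.

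### 4.3 Connectedness in the Plane Is Essential

**Theorem 4.3.** *Suppose obstacles may be disconnected. For every fixed $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish $L^*\le\varepsilon$ from $L^*\ge1-\varepsilon$. This holds in undiscounted acyclic planar MDPs whose start and goal share a face. It also holds when obstacles are given by connected subsets of $\mathbb R^3$.*

The proof, in Appendix A.9, is a direct reduction from a hypergraph coloring theorem of Guruswami and Lee [22].

## 5 Related Works

**Robust RL and regularization.** Regularization is equivalent to reward robustness [6, 7] and, with value-dependent regularizers, to certain forms of rectangular kernel robustness [5]. For policy entropy and state entropy [8], the kernel guarantees of [6, 1] are lower bounds on the return, without comparison to the robust optimum. Theorem 3.2 is consistent with the impossibility theorem of [1]. That theorem asks for an identity valid for every reward and policy, whereas we consider goal-reaching tasks and select one policy per occupancy.

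Non-rectangular and multi-model MDPs are hard in general [4, 11]. Tractable classes include adaptive deviation budgets [9] and factor models [10]. Strong duality under static uncertainty is studied in [12]. Our source of tractability is topological. Latent-conditioned policies have been used empirically to get around unseen obstacles [13], and the variable $u$ plays a similar role here.

**Planar flows and obstacles.** Noncrossing paths and face potentials are classical [14, 15, 16]. Theorem 3.2 is a short application of these ideas and is related to barrier coverage of belt regions [19]. Conditions comparing the length of a dual walk with its winding number appear in [17] for mutually separated paths and in [18] for planar flows.

The closest algorithmic work is that of Kumar, Lokshtanov, Saurabh and Suri [20]. They use a linear relaxation over separating sets of obstacles, set aside obstacles with large fractional value, and round by a low-diameter decomposition. We adapt their relaxation and thresholding step. The new step is the winding inequality (2), which permits rounding by streamlines. It gives the sharp constant and accommodates directed edges and discounting. They also prove conditional hardness results for disconnected and three-dimensional obstacles in the single-path problem.

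## 6 Conclusion

For planar goal-reaching tasks, a convex regularizer on the occupancy captures robustness to connected obstacles. It does so exactly for undiscounted tasks between boundary points, and up to a sharp second-order error in general. Our results assume deterministic motion, apart from failure risk, and do not cover arbitrary per-step rewards. Slippery dynamics remain open, as does the question of whether another polynomial-time algorithm improves the factor 3.

## A Proofs

Erasing loops from a successful trajectory cannot decrease its return or add an edge. An unsuccessful trajectory can be replaced by any path. Thus every policy can be replaced by a distribution over paths without increasing any $L_\pi(B)$. In particular, the minimum defining $L^*$ is attained.

### A.1 Proof of Lemma 3.1

Since $f^0$ is integral,
$$f^{(u)}_e=\lfloor h(\ell(e))+u+f_e\rfloor-\lfloor h(\ell(e))+u\rfloor .$$
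This is a nonnegative integer with mean $f_e$, and it vanishes if $f_e=0$. The vector $f^{(u)}$ differs from $f^0$ by a circulation, so it is a unit flow. It therefore decomposes into one path and some directed cycles. This proves the occupancy bound. If $f$ is acyclic, there are no cycles and $f^{(u)}$ is the path itself.

We next show that
$$\mathbb P\big(f^{(u)}_e\ne0\text{ for some }e\in B\big)=\min\{1,\Phi_f(B)\}.$$
This is clear for $B=\emptyset$. If $\Phi_f(B)=\infty$, then $B$ contains a closed walk of nonzero winding number, so every unit flow is nonzero somewhere on $B$.

Otherwise, fix a face $F_0$ touching $B$. For each face $F$ touching $B$, put $\tilde h(F)=h(F_0)+f(W)$, where $W$ is a walk in $B$ from $F_0$ to $F$. This is well defined, and $\tilde h(F)-h(F)=f^0(W)$ is an integer. Hence
$$f^{(u)}_e=\lfloor\tilde h(r(e))+u\rfloor-\lfloor\tilde h(\ell(e))+u\rfloor\qquad(e\in B).$$
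By connectedness, $f^{(u)}$ vanishes on $B$ exactly when $\lfloor\tilde h+u\rfloor$ is constant. This fails with probability $\min\{1,\max\tilde h-\min\tilde h\}=\min\{1,\Phi_f(B)\}$. Both claims about meeting $B$ follow.

Finally, every path $P$ satisfies
$$1-R(P)\mathbf 1\{P\cap B=\emptyset\}\le\sum_{e\in P}c_e+\mathbf 1\{P\cap B\ne\emptyset\}.$$
Taking expectations gives the loss bound. ∎

### A.2 Proofs of Theorem 3.2 and Corollary 3.3

A path $P$ followed by the reverse of $e_0$ is a simple closed curve. Let $h_P\in\{0,1\}$ be the indicator of the faces on its right. Then $\mathbf 1_P=\mathbf 1_{e_0}+\partial h_P$.

A dual walk in $B$ does not cross $e_0$. The flux of $\mathbf 1_P$ through it is therefore a difference of two values of $h_P$, and is at most one. It is zero if $P$ avoids $B$. Thus
$$\Phi_{\mathbf 1_P}(B)\le\mathbf 1\{P\cap B\ne\emptyset\}.$$
Let $P$ be the loop-erased trajectory of $\pi$, conditioned on reaching $g$. By convexity,
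$$\Phi_{\bar\rho}(B)\le\mathbb P(P\cap B\ne\emptyset)\le1-\mathbb P_\pi(\text{reach }g\text{ and avoid }B)\le L_\pi(B).$$
All paths have $R(P)=1$, so the loss of a streamline policy equals its probability of meeting $B$. Lemma 3.1 gives $L_{\sigma(f)}(B)\le\Phi_f(B)$ for every $f\in\mathcal K$. This proves the displayed inequalities of the theorem and statement 1.

If $\pi$ has acyclic occupancy $\rho\in\mathcal K$, its trajectories are paths and $\bar\rho=\rho$. The policy $\sigma(\rho)$ also has occupancy $\rho$, which proves statement 2. Statement 3 follows from the same inequalities together with $\bar\rho\le\rho^\pi$ and $\rho^{\sigma(f)}\le f$.

For the corollary, let $\bar h=\mathbb Eh_P$ and let $\hat h$ be its empirical average. Hoeffding's inequality and a union bound over faces give
$$\|\hat h-\bar h\|_\infty\le\sqrt{\log(2N_F/\delta)/(2n)}$$
with probability at least $1-\delta$. The quantities $\Phi_{\hat f}(B)$ and $\Phi_{\bar\rho}(B)$ are the ranges of $\hat h$ and $\bar h$ over the faces touching $B$. They differ by at most $2\|\hat h-\bar h\|_\infty$, for every $B$. ∎

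### A.3 From Policies to Certificates

Fix a family $\mathcal B$ of connected obstacles, possibly all of them. Let $x\in\mathbb R_+^{\mathcal B}$ and $y\in\mathbb R_+^E$. A *piece* is one of the following:

- a dual walk within a designated obstacle $B\in\mathcal B$, with weight $x_B$;
- a single forward crossing of an edge $e$, with weight $y_e$;
- a single backward crossing, with weight $0$.

A *fence* is a closed dual walk of positive winding number, divided into consecutive pieces. Its weight is the sum of the weights of its pieces, counted with repetitions.

A *certificate* is a triple $(a,x,y)\ge0$, with $a$ a scalar, such that $\langle c,y\rangle\le a$ and every fence has weight at least $1-a$.

**Lemma A.1.** *Every policy $\pi$ has a certificate with $a+x_B\le L_\pi(B)$ for all $B\in\mathcal B$.*

*Proof.* We may assume that $\pi$ is a distribution over paths $P$. Set
$$a=1-\mathbb ER(P),\qquad x_B=\mathbb E\big[R(P)\mathbf 1\{P\cap B\ne\emptyset\}\big],\qquad y_e=\mathbb E\big[R(P)\mathbf 1\{e\in P\}\big].$$
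Then $a+x_B=L_\pi(B)$. Writing $C=\sum_{e\in P}c_e$, we have $R(P)\le e^{-C}\le1/(1+C)$. Hence $R(P)C\le1-R(P)$, and $\langle c,y\rangle\le a$.

Now fix a fence. Every path has positive flux through it, and therefore through one of its pieces. That piece is either a walk in an obstacle that the path meets, or a forward crossing of an edge that the path uses. The indicators of these events, summed over the pieces, total at least one. Multiplying by $R(P)$ and taking expectations shows that the fence has weight at least $1-a$. ∎

### A.4 From Certificates to Flows

**Lemma A.2.** *Every closed dual walk of positive winding number has a contiguous closed subwalk of winding number exactly one.*

*Proof.* Choose a shortest contiguous closed subwalk of positive winding number. Write its faces as $F_0,\dots,F_N=F_0$.

Set $i_0=0$. While $i_t<N$, let $j_t$ be the last index below $N$ with $F_{j_t}=F_{i_t}$, and set $i_{t+1}=j_t+1$. Each subwalk from $i_t$ to $j_t$ is closed and shorter than the chosen walk, so its winding number is at most zero.

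The remaining steps, from $j_t$ to $j_t+1$, form a closed walk with no repeated face. Its winding number is at most one. Winding numbers add, so the chosen walk has winding number at most one, and hence exactly one. ∎

**Lemma A.3.** *Let $(a,x,y)$ be a certificate and $\theta\in[0,1/2)$. There is $f\in\mathcal K$ such that*
$$\langle c,f\rangle+\Phi_f(B)\le\frac{a+x_B}{1-2\theta}\qquad\text{whenever }a+x_B\le\theta .$$
*It is computable in time polynomial in the size of the graph and the certificate.*

*Proof.* If $a>\theta$, there is nothing to prove. Otherwise put $\varepsilon=\theta-a$ and $\kappa=1-2\theta>0$. Discard all obstacles with $x_B>\varepsilon$.

*Step 1: the winding inequality.* We claim that a fence $W$ of winding number $w$, built from the remaining pieces, satisfies
$$\operatorname{weight}(W)\ge w(1-a)-2\varepsilon(w-1).\tag{2}$$
For $w=1$, this is the certificate condition. For $w\ge2$, Lemma A.2 gives a contiguous closed subwalk $W'$ of winding number one. Removing it leaves a closed walk $W''$ of winding number $w-1$.

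Each of the two cuts either falls between pieces or divides an obstacle piece into two pieces of the same obstacle. Each cut therefore adds at most $\varepsilon$ to the total weight. Both $W'$ and $W''$ are fences. By induction,
$$\operatorname{weight}(W)\ge(1-a)+\big[(w-1)(1-a)-2\varepsilon(w-2)\big]-2\varepsilon ,$$
which is (2). Since $1-a-2\varepsilon=1+a-2\theta\ge\kappa$, we obtain
$$\operatorname{weight}(W)\ge\kappa f^0(W).\tag{3}$$
Inequality (3) holds for every closed concatenation of pieces, because it is trivial when the winding number is nonpositive.

*Step 2: constructing the flow.* No remaining obstacle contains a closed walk of nonzero winding number. Otherwise, repeating that walk or its reverse would give one-piece fences violating (3). Thus the $f^0$-flux of a piece in a given obstacle depends only on its endpoints.

Form a directed graph on the faces. For each piece $W$ from $F$ to $F'$, add an arc from $F$ to $F'$ of length
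$$\operatorname{weight}(W)/\kappa-f^0(W).$$
There are at most $|\mathcal B|N_F^2+2|E|$ distinct arcs. By (3), there is no negative cycle. Shortest-path distances therefore give a function $h$ such that $h(F')-h(F)$ is at most the length of every arc from $F$ to $F'$.

Set $f=f^0+\partial h$. This is a unit flow, and every piece satisfies
$$f(W)=f^0(W)+h(F')-h(F)\le\operatorname{weight}(W)/\kappa .$$
Backward crossings give $f\ge0$. Forward crossings give $f\le y/\kappa$, and so $\langle c,f\rangle\le a/\kappa$. Obstacle pieces give $\Phi_f(B)\le x_B/\kappa$. Adding the last two bounds finishes the proof. ∎

### A.5 Proofs of Theorem 3.4 and Its Corollaries

Apply Lemmas A.1 and A.3 to the family of all connected obstacles, and then apply Lemma 3.1. This proves the first assertion of Theorem 3.4.

For the second, take $\theta=1/3$. The first assertion covers obstacles with $L_\pi(B)\le1/3$. All others satisfy $L_{\sigma(f)}(B)\le1<3L_\pi(B)$.

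For Corollary 3.5, Theorem 3.4 with an optimal $\pi$ and $\theta=L^*$ gives a feasible point of (1) with value at most $L^*/(1-2L^*)$. The remaining inequalities follow from Lemma 3.1 and the definition of $L^*$.

For Corollary 3.6, we have $c=0$. Take $a=0$, $x_B=1/m$ and $y_e=1$. A fence of weight below one has no forward-crossing piece and fewer than $m$ obstacle pieces. Every path has positive flux through one of those obstacle pieces. Fewer than $m$ obstacles would then block all paths, a contradiction. So $(a,x,y)$ is a certificate.

Lemma A.3 with $\theta=1/m$ gives $\Omega_{\mathcal B}(f^*)\le1/(m-2)$. Lemma 3.1 and a union bound give the upper bound for $k$ obstacles. For the lower bound, choose $k$ obstacles uniformly from a blocking set of size $m$. Every path meets a chosen obstacle with probability at least $k/m$. ∎

### A.6 Proof of Theorem 3.7

Consider each pair $p=(s,g)$ with $g$ reachable from $s$. Let $R_p$ be the best nominal return for starting at $s$ and stopping at $g$, including the reward $b(g)$. For $s\ne g$, define the costs $c^p$ and the fences in the subgraph of states that can reach $g$.

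*The relaxation.* Introduce nonnegative variables $z_p,a^p,x^p,y^p$, with $\sum_gz_{(s,g)}=\mu_0(s)$. For $s\ne g$, require that $\langle c^p,y^p\rangle\le a^p$ and that every fence has weight at least $z_p-a^p$. For $s=g$, set $a^p,x^p,y^p$ to zero. Minimize
$$\Big(J^*-\sum_pz_pR_p\Big)+\max_{\nu\in\mathcal N}\mathbb E_{B\sim\nu}\sum_pR_p\,(a^p+x^p_B).\tag{4}$$

Given any policy, replace nonterminating trajectories by immediate stopping. This cannot reduce any return. Let $z_p$ be the probability of the start and stop pair $p$ in the nominal MDP. Apply Lemma A.1 conditionally on $p$, and multiply the certificate by $z_p$. This shows that the minimum of (4) is at most the optimum in the theorem.

*Rounding.* Given the start $s$, choose the pair $p=(s,g)$ with probability $z_p/\mu_0(s)$. If $g=s$, stop. Otherwise, apply Lemma A.3 with $\theta=1/3$ to the certificate $(a^p,x^p,y^p)/z_p$, and run the resulting streamline policy.

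As in Appendix A.5, its conditional relative loss is at most $3(a^p+x_B^p)/z_p$ for every $B$. The first term of (4) is nonnegative and unchanged. The second grows by a factor of at most 3.

*Running time.* By the ellipsoid method [23], it suffices to find a violated fence constraint in polynomial time. An obstacle containing a closed walk of nonzero winding number imposes $x_B^p\ge z_p-a^p$. Such obstacles can be detected using a spanning tree. Once these constraints hold, all fences using these obstacles are satisfied.

For the other obstacles, a piece can be replaced by a simple dual path with the same endpoints, weight and flux. We may thus assume $|f^0(W)|\le|E|$ for every piece.

If a fence has the same face at two junctions between pieces, split it there. One part has positive winding number and no greater weight. Hence some minimum-weight fence has at most $N_F$ pieces. It can be found by shortest paths on pairs consisting of a face and an accumulated integer flux in $[-N_F|E|,N_F|E|]$. The corresponding constraint has integer coefficients bounded by $N_F$. ∎

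### A.7 Proof of Proposition 4.1

For statement 1, take $m\ge1/\varepsilon$ disjoint routes $s\to v_i\to v_i'\to g$. Add an edge $s\to v_0$ and $M$ routes $v_0\to v'_{0j}\to g$. The graph is series-parallel, with $s$ and $g$ on the outer face. Each obstacle blocks one intermediate state.

The uniform mixture of the first $m$ routes has loss $1/m$. Among policies visiting $v_0$ with probability $p$, the largest entropy of the time-averaged state distribution is $\tfrac14p\log M+O(\log(m+1))$, uniformly in $p$. As $M\to\infty$, every maximizer therefore has $p\to1$. Blocking $v_0$ then causes loss tending to one.

For statement 2, join $N$ diamonds in series, each with an upper and a lower branch. One obstacle consists of all upper edges and the other of all lower edges. Each is connected, since all its edges border a common face of $G+e_0$.

A Markov policy taking the $i$th upper branch with probability $p_i$ has robust success probability
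$$\min\Big\{\prod_ip_i,\ \prod_i(1-p_i)\Big\}\le\prod_i\sqrt{p_i(1-p_i)}\le2^{-N}.$$
For $f\equiv1/2$, the streamline policy takes all upper branches or all lower branches, each with probability $1/2$. ∎

### A.8 Proof of Theorem 4.2

Fix an integer $w\ge1$ and put $d=m-2$. Work on the cylinder $(\mathbb R/\mathbb Z)\times[-1,w+1]$. Collapse its bottom circle to $s$ and its top circle to $g$, obtaining a sphere.

*Walls.* Take the spiral $\{(t\bmod1,t):0\le t\le w\}$ and the $wd+1$ vertical segments
$$C_j=\{0\}\times\Big(\big[\tfrac{j-1/2}{d},\tfrac{j+1/2}{d}\big]\cap[0,w]\Big),\qquad j=0,\dots,wd.$$

*Routes.* Draw $m$ curves from $s$ to $g$. The first is the vertical line with first coordinate $1/2$. It meets only the spiral wall.

The others have the form $t\mapsto(t\bmod1,\ t+\delta(t))$, restricted to the cylinder, with $0<\delta(t)<1$. They all avoid the spiral. Fix $0<\eta<1/(2d)$ and make the following choices.

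- For $i=1,\dots,d-1$, take $\delta\equiv i/d$. This route meets only walls $C_j$ with $j\equiv i\pmod d$.
- Take $\delta=\eta$ at even integers and $\delta=1-\eta$ at odd integers, with linear interpolation. This route meets only walls $C_{id}$ with $i$ even.
- Exchange the two parities. This route meets only walls $C_{id}$ with $i$ odd.

Height increases strictly along every route, since $|\delta'|<1$. The routes intersect in finitely many points, none on a wall. Take these points, together with $s$ and $g$, as states. Take the arcs between them, directed upward, as actions. The MDP is planar and acyclic.

Each wall defines the obstacle consisting of the edges it crosses. The wall traces a dual walk, so this obstacle is connected.

Every obstacle meets at most one of the $m$ routes. Their uniform mixture shows that $L^*\le1/m$. The spiral and $C_0,\dots,C_d$ are $m$ walls that together separate $s$ from $g$, so $L^*=1/m$.

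Now go up the spiral and down the vertical segments. This is a closed dual walk made of $wd+2$ obstacle pieces. With the appropriate orientation its winding number is $w$, as one sees from its crossings with the first route. Every $f\in\mathcal K$ therefore satisfies
$$w\le(wd+2)\,\Omega_{\mathcal B}(f).$$
By the equality case of Lemma 3.1, every streamline policy has worst-case loss at least $w/(wd+2)$. As $w\to\infty$, this tends to $1/(m-2)=L^*/(1-2L^*)$. ∎

### A.9 Proof of Theorem 4.3

We use the following consequence of the main theorem of [22]. Fix an integer $q\ge2$ and $\varepsilon>0$. Given a $2q$-uniform hypergraph with a probability measure on its vertices, it is NP-hard to distinguish these cases:

- **Yes:** the vertices can be colored with $q$ colors so that every hyperedge contains all colors.
- **No:** every vertex set containing no hyperedge has measure at most $\varepsilon$.

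Choose $q\ge1/\varepsilon$. Build one room per hyperedge and join the rooms in series. The room for a hyperedge has one parallel corridor for each of its vertices. Let the obstacle $B_v$ block all corridors labeled $v$. The MDP is series-parallel and acyclic, and its start and goal share a face.

In the Yes case, draw a uniformly random color and use a corridor of that color in every room. Each obstacle is met with probability at most $1/q\le\varepsilon$.

In the No case, the labels used by any path meet every hyperedge. The unused labels contain no hyperedge, so the used labels have measure at least $1-\varepsilon$. Averaging over $v$ shows that every policy has loss at least $1-\varepsilon$ against some $B_v$.

Finally, place the MDP in a horizontal plane in $\mathbb R^3$. Join the midpoints of the corridors labeled $v$ by segments to a point above that plane. The resulting set is connected and meets exactly the corridors blocked by $B_v$. ∎
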